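# The Noise Tolerance of Efficient Abstraction with Deterministic MDP Homomorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Partition Iteration learns an MDP homomorphism by training each classifier on labels produced by the previous one, and its errors have been observed to grow exponentially. We determine how much of this growth an efficient algorithm can avoid. Suppose that a deterministic MDP with $m$ actions and finitely many rewards has a $K$-state abstraction that is exact outside a $\delta$ fraction of the states visited by a uniformly random policy. The goal is to find an abstraction that is exact outside an $\epsilon$ fraction. The largest noise that can be tolerated in polynomial time is

$$\delta=\epsilon\, m^{-\Theta(\log(1+\epsilon K)/\epsilon)}.$$

Partition iteration attains this tolerance if it is stopped early, provided that its classifier can represent the abstraction and can be trained efficiently. For all $m\ge12$, $K\ge300$ and $\epsilon\le10^{-6}$, no polynomial-time algorithm improves the exponent by more than an absolute constant factor unless NP = RP. The lower bound uses a continuous state space. It holds even when the MDP is fully known and the output may have any number of abstract states.

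## 1 Introduction

An abstraction lets an agent replace a large environment with a small model. An MDP homomorphism [14] is an abstraction that preserves rewards and transitions while allowing actions to be renamed from state to state. When a finite MDP is known and the abstraction must be exact, partition refinement finds the smallest one efficiently [7, 14]. In practice, a few states fail to fit any small model, and learned classifiers make a few mistakes.

Biza and Platt [4] brought partition refinement to continuous state spaces. Their algorithm, Online Partition Iteration, classifies state-action pairs into blocks and identifies a state by the set of blocks its actions fall into. Their guarantee is asymptotic. They point out that a single misclassified action can put a state in the wrong block, and they report errors that grow exponentially with the number of refinement rounds.

A union bound suggests the reason. With $m$ actions, each round can multiply the error by $m$, and an abstraction with $K$ states can take nearly $K$ rounds to find. It is not clear from this whether a loss of $m^K$ belongs to the algorithm or to the problem. We show that the right exponent is, up to a constant factor,

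$$\Lambda=\Lambda(K,\epsilon)=\frac{\log_2(1+\epsilon K)}{\epsilon},$$

where $\epsilon$ is the fraction of states on which the output may fail. We call this fraction the *defect*. All our results concern deterministic MDPs with finitely many rewards, sampled as in Subsection 2.1. Our contributions are the following.

**#1:** We give a version of partition iteration that stops after at most $100\Lambda$ rounds (Subsection 4.2). Suppose that some $K$-state abstraction has defect at most $\epsilon m^{-C\Lambda}$, for an absolute constant $C$, and that the classifier can represent it and its coarsenings. With exact minimization of training error, the algorithm finds a $K$-state abstraction with defect at most $\epsilon$ (Theorem 5.4).

**#2:** We prove a matching lower bound for every $m\ge12$, $K\ge300$ and $\epsilon\le10^{-6}$ (Theorem 6.6). For an absolute constant $c>0$, it is NP-hard to distinguish MDPs that have a $K$-state abstraction with defect at most $\epsilon m^{-c\Lambda}$ from MDPs in which *every finite or countable abstraction* has defect above $\epsilon$.

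**#3:** We deduce that the same exponent governs learning from independent transitions when an exact homomorphism exists (Corollary 6.7). Fix $m$ and $\epsilon$ as above, and take efficiently trainable classifier classes of log-size at most $K^3$. Unless NP = RP, polynomial-time learning has worst-case sample complexity $K^{\Theta(\log m/\epsilon)}$. With unlimited computation, $O(K^3)$ transitions suffice.

When $\epsilon\le1/K$, we have $\Lambda=\Theta(K)$, so the exponential loss is unavoidable. When $K\ge\epsilon^{-2}$, early stopping helps, and the optimal trade-off in the above range is

$$\epsilon=\Theta\!\left(\frac{\log m\,\log K}{\log(1/\delta)}\right).$$

## 2 Background

### 2.1 Reinforcement learning

A deterministic MDP consists of a measurable state space $S$, a set $A$ of $m\ge2$ actions, a transition function $T:S\times A\to S\cup\{\bot\}$ and a reward function $R:S\times A\to\mathcal R$. The set $\mathcal R$ is finite, and $\bot$ marks the end of an episode. All maps are measurable, and $[K]=\{1,\dots,K\}$.

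A *transition* is a tuple $(s,a,R(s,a),T(s,a))$, where $s$ is drawn from a distribution $\mu$ and $a$ is uniform and independent of $s$. We assume throughout that

$$\Pr[T(s,a)\in E]\le\mu(E)\qquad\text{for all }E\subseteq S. \tag{1}$$

This holds for a stationary distribution of the uniformly random policy. It also holds for that policy's normalized visit counts over episodes of finite expected length. Thus no error is amplified by distribution shift.

### 2.2 Abstraction with MDP homomorphisms

**Definition 2.1.** A *partition* is a map $f$ from $S$ to a finite or countable set of blocks. We put $f(\bot)=\bot$. The *classifier* and the *signature* induced by $f$ are

$$g_f(s,a)=\big(R(s,a),f(T(s,a))\big),\qquad \sigma_f(s)=\{g_f(s,a):a\in A\}.$$

Suppose that $\sigma_f(s)$ depends only on $f(s)$. Grouping state-action pairs by $(f(s),g_f(s,a))$ then gives a reward respecting partition with the stochastic substitution property, in the sense of [4, 14], and its projection onto $S$ is $f$. Conversely, the projection of any such partition determines its own signatures. This condition therefore characterizes the state maps of MDP homomorphisms, and we measure how often it fails.

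**Definition 2.2.** An *abstract model* $N$ assigns a set of (reward, block) pairs to each block. A state $s$ *violates* the model if $\sigma_f(s)\ne N(f(s))$. The *defect* $\operatorname{def}(f)$ is the minimum, over $N$, of the $\mu$-mass of violating states.

The minimum is attained by giving each block its most likely signature, and "violating" always refers to such a model. Equivalently, the defect is the least mass of states whose transitions and rewards must be changed to make $f$ exact.

### 2.3 Two results used in the lower bound

A two-coloring *splits* a set if the set contains both colors.

**Theorem 2.3 (Håstad [10]).** *Given a list of four-element sets, it is NP-hard to distinguish the case where some two-coloring splits every set from the case where no two-coloring splits more than $9/10$ of them.*

**Theorem 2.4 (Gabber and Galil [6]).** *Consider the five permutations of $\mathbb Z_q^2$ that send $(v_1,v_2)$ to*

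$$(v_1,v_2),\quad (v_1,v_1+v_2),\quad (v_1,v_1+v_2+1),\quad (v_1+v_2,v_2),\quad (v_1+v_2+1,v_2).$$

*If a set has density $w$, the union of its five images has density at least $w+\frac{2-\sqrt3}{4}w(1-w)$.*

## 3 Related Work

Givan et al. [7] developed partition iteration for MDP bisimulation, and Ravindran [14] extended it to homomorphisms. Wolfe and Barto [18] and Biza and Platt [4] learn homomorphisms from experience. Our algorithm keeps the train-and-project loop of [4], whose experiments also cap the number of blocks. Ravindran and Barto [15] and Taylor et al. [17] bound the value lost by acting with an approximate homomorphism.

The closest hardness results concern the size of an approximate model. Even-Dar and Mansour [5] proved that finding a minimal approximately equivalent MDP is NP-hard, and gave a bicriteria algorithm. Bacci et al. [2] and Kiefer and Tang [13] proved hardness of size-bounded approximation for Markov chains. These works perturb transition probabilities, so their error measures differ from ours. Their hardness depends on limiting the size of the output. Ours places no limit on that size and comes with a matching algorithm.

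Our question resembles robust constraint satisfaction. Zwick [19] satisfies all but an $O(1/\log(1/\delta))$ fraction of a $(1-\delta)$-satisfiable Horn formula with bounded clause length. Guruswami and Zhou [9] derived the optimality of this loss from the Unique Games Conjecture, and Barto and Kozik [3] characterized the problems that admit robust algorithms. There the domain and constraints are given, whereas an abstraction algorithm chooses its own blocks and model.

Kane et al. [12] and Golowich et al. [8] proved computational lower bounds for learning policies. As in [12], our sample lower bound simulates an environment without knowing a hidden solution.

We also borrow two techniques. Lemma 5.1 is a weighted form of Hopcroft's smaller-half argument [11], used in the manner of the energy increment in regularity lemmas. Lemma 6.3 is a simple case of the replacement product of expanders [1, 16].

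## 4 Methods

We first state the problem (Subsection 4.1). We then describe the algorithm (Subsection 4.2) and the environments that show its exponent to be optimal (Subsection 4.3).

### 4.1 Abstraction

The learner receives $m$, $K$, $\epsilon\in(0,1)$ and independent transitions. It also has a finite class $\mathcal G$ of classifiers

$$S\times A\to\mathcal R\times([K]\cup\{\bot\}),$$

together with a routine *Train* that returns a member of $\mathcal G$ with the fewest errors on a labeled sample. Let $d=\ln|\mathcal G|$.

**Definition 4.1.** The instance has *noise at most $\delta$* if there is a partition $f^*:S\to[K]$ such that $\operatorname{def}(f^*)\le\delta$ and $g_{\rho\circ f^*}\in\mathcal G$ for every $\rho:[K]\to[K]$.

The learner *succeeds* if it outputs a program that computes a partition with defect at most $\epsilon$. For a polynomial-time learner, this program must also run in polynomial time.

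### 4.2 Partitioning algorithm

Algorithm 1 does not wait for the partition to stabilize. It stops at a random round, because only a few rounds can separate a substantial mass of states.

> **Algorithm 1: Early-Stopped Partition Iteration**
>
> **Input:** $K$, $\epsilon$, batch size $n$, routine *Train*.
> **Output:** a partition with at most $K$ blocks.
>
> 1. Draw $H$ uniformly from $\{0,\dots,\lceil100\Lambda\rceil-1\}$. Set $\hat f_0\equiv1$.
> 2. For $h=0,\dots,H-1$:
>    - (a) Draw $n$ new transitions $(s,a,r,s')$ and label each $(s,a)$ with $(r,\hat f_h(s'))$. Obtain $\hat g$ from *Train*.
>    - (b) Define the projection $P(s)=\{\hat g(s,a):a\in A\}$.
>    - (c) Evaluate $P$ on $n$ new states. Give distinct numbers in $[K]$ to the $K$ most frequent sets, or to all observed sets if there are fewer.
>    - (d) Let $\hat f_{h+1}(s)$ be the number of $P(s)$, or $1$ if that set has no number.
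> 3. Return $\hat f_H$.

### 4.3 Hard environments

Fix $m\ge12$, $K\ge300$, a rational $\epsilon\le10^{-6}$ and a list $I$ of four-element sets. We build an MDP $M_x$ for each two-coloring $x$ of the elements. We write $M_0$ for the MDP of the all-zero coloring.

The construction has three parts. *Anchors* come in pairs that look identical for many steps, although any partition with small defect must separate most pairs. *Variable states* can be grouped with either member of a pair at almost no cost, and this choice encodes a color. *Hubs* admit a partition with small defect only if the colors split most sets of $I$.

**Parameters.** Put

$$\beta=6000\epsilon,\qquad p=\min\{\lfloor1/\beta\rfloor,\lfloor K/8\rfloor\}-2.$$

Let $k$ be the largest integer with $(p+2)8^k\le K$, and let $L=pk$. Then $p\ge35$ and $k\ge1$.

**Registers.** Let $X=\{0,1\}^k\times\mathbb Z_{2^k}^2$, so that $|X|=8^k$. Write its elements as $y=(z,v)$ with $z=(z_0,\dots,z_{k-1})$. We use the following permutations of $X$:

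- $\phi_1,\dots,\phi_5$ apply the maps of Theorem 2.4 to $v$. In particular, $\phi_1$ is the identity.
- $\phi_6$ adds the $k$ binary digits of $v_1$ to $z$, coordinatewise modulo 2.
- $\mathrm{rot}$ replaces $z$ by $(z_1,\dots,z_{k-1},z_0)$.
- $\tau_j$ flips bit $\lfloor j/p\rfloor$ of $z$, for $0\le j<L$.

For $0\le t<p$ and $a\in[6]$, let $\psi_{t,a}=\phi_a$ if $t\ge1$, and let $\psi_{0,a}=\phi_a\circ\mathrm{rot}$. Let $r(t,y,a)=a+6$ if $t=0$ and $z_0=1$, and let $r(t,y,a)=a$ otherwise.

Each $\phi_a$ commutes with bit flips, and $\mathrm{rot}$ moves bit $\ell\ge1$ to position $\ell-1$. Hence, for $1\le j<L$ and $t=j\bmod p$,

$$\psi_{t,a}\,\tau_j=\tau_{j-1}\,\psi_{t,a},\qquad r(t,\tau_jy,a)=r(t,y,a). \tag{2}$$

**States.** Actions $7,\dots,m$ always end the episode with reward $0$. The actions $a\in[6]$ behave as follows.

- **Anchors** $\mathrm{anc}(t,y)$, for $0\le t<p$ and $y\in X$. The reward is $r(t,y,a)$, and the next state is $\mathrm{anc}((t-1)\bmod p,\psi_{t,a}y)$.

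- **Variable states** $\mathrm{var}(i,j,y)$, for an element $i$, a level $0\le j<L$ and $y\in X$. For $j\ge1$ and $t=j\bmod p$, the reward is $r(t,y,a)$ and the next state is $\mathrm{var}(i,j-1,\psi_{t,a}y)$. The state $\mathrm{var}(i,0,y)$ has the same rewards and successors as $\mathrm{anc}(0,\tau_0^{x_i}y)$. *Nothing else depends on $x$.*

- **Hubs** $\mathrm{hub}(y,u)$, where $y\in X$ and $u=(u_1,u_2,\dots)$ is an infinite sequence whose entries are sets of $I$ or the symbol $*$.
  - Action 1 has reward 1 and leads to $\mathrm{hub}(y,(u_2,u_4,\dots))$.
  - Action 2 has reward 2 and leads to $\mathrm{hub}(y,(u_3,u_5,\dots))$.
  - Actions $3,\dots,6$ all have reward 3. If $u_1$ is a set, they lead to the four states $\mathrm{var}(i,L-1,y)$ with $i\in u_1$. If $u_1=*$, two lead to $\mathrm{anc}(p-1,y)$ and two lead to $\mathrm{anc}(p-1,\tau_{L-1}y)$.

- **One idle state**, where every action ends the episode with reward 0.

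**Distribution.** The distribution $\mu$ is the same for every $x$. It is divided into layers.

| Layer | Mass |
|---|---|
| anchors with a given $t$ | $\beta$ |
| hubs | $\beta$ |
| variable states at level $j$ | $\beta(6/m)^{L-j}$ |
| idle state | the remainder |

Within a layer the coordinates are independent, and $y$ is uniform. The element $i$ is a uniform member of a uniform set of $I$. Each entry of $u$ is independently $*$ with probability $1/2$, and otherwise a uniform set of $I$.

**Classifiers.** Group the hubs into cells by $(y,u_1)$, and let every other state be its own cell. The class $\mathcal G$ consists of all lookup tables indexed by a cell and an action, so *Train* is a plurality vote.

The MDP is described by a finite table over the cells together with the fixed rule that splits $u$. For fixed $m$ and $\epsilon$, this description has size polynomial in $|I|$ and $K$. Transitions can be sampled in polynomial time, up to negligible rounding error, by drawing entries of $u$ when they are read.

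## 5 Proof of Correctness

We prove three lemmas and then the guarantee for Algorithm 1. The first lemma bounds the number of rounds in which a refinement can make substantial progress.

**Lemma 5.1.** *Let $f_0,f_1,\dots$ be partitions with at most $K$ blocks, each refining the previous one. In every block of $f_h$, mark one heaviest sub-block under $f_{h+1}$, and call the other sub-blocks light. Let $\Delta_h$ be the total mass of the light blocks of round $h$. Then $\Delta_h>\epsilon$ for at most $5\Lambda(K,\epsilon)$ values of $h$.*

*Proof.* Each light block increases the number of blocks by one, so there are fewer than $K$ light blocks over all rounds. If $\epsilon K\le1$, then $\Lambda\ge K$ and we are done. Assume $\epsilon K>1$.

A light block has at most half the mass of its parent. So if two light blocks intersect, the later one has at most half the mass of the earlier one. For any $\theta>0$, the light blocks with mass in $(\theta,2\theta]$ are therefore disjoint, and their total mass is at most 1.

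It follows that at most $\sum_{i\ge0}1/(2^i\epsilon)=2/\epsilon$ light blocks have mass above $\epsilon$. Those with mass in $(1/K,\epsilon]$ have total mass at most $\lceil\log_2\epsilon K\rceil$. Those with mass at most $1/K$ have total mass at most 1.

A round with $\Delta_h>\epsilon$ either contains a block of the first kind or uses more than $\epsilon$ of the mass of the other two kinds. The number of such rounds is at most $(3+\lceil\log_2\epsilon K\rceil)/\epsilon\le5\Lambda$. ∎

The next lemma is a standard deviation bound.

**Lemma 5.2.** *Let $J$ fixed events have probabilities $q_i$ and empirical frequencies $\hat q_i$ in $n$ independent samples. Then $\mathbb E\max_i(q_i-2\hat q_i)\le(2\ln J)/n$.*

*Proof.* For each $i$,

$$\mathbb E\,e^{\frac n2(q_i-2\hat q_i)}=\big(e^{q_i/2}(1-q_i+q_i/e)\big)^n\le e^{nq_i(1/e-1/2)}\le1.$$

Bound the maximum of these exponentials by their sum, and apply Jensen's inequality. ∎

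We compare the algorithm with exact refinement of an optimal abstract model $N^*$ of $f^*$. For a map $\rho:[K]\to[K]$, let $\rho N^*(\lambda)$ be the set obtained by applying $\rho$ to the blocks in $N^*(\lambda)$, leaving $\bot$ fixed. Let $\rho_0\equiv1$, and choose $\rho_{h+1}:[K]\to[K]$ so that

$$\rho_{h+1}(\lambda)=\rho_{h+1}(\lambda')\iff\rho_hN^*(\lambda)=\rho_hN^*(\lambda').$$

Trivially $\rho_1$ refines $\rho_0$. If $\rho_{h+1}$ refines $\rho_h$, then $\rho_{h+1}N^*(\lambda)$ determines $\rho_hN^*(\lambda)$, so $\rho_{h+2}$ refines $\rho_{h+1}$. Lemma 5.1 therefore applies to $f_h=\rho_h\circ f^*$.

At every state that does not violate $N^*$,

$$\sigma_{f_h}(s)=\rho_hN^*(f^*(s))=\theta_h(f_{h+1}(s)), \tag{3}$$

where $\theta_h$ is an injective map on the range of $\rho_{h+1}$. Giving each block of $f_h$ the value of $\theta_h$ on its heaviest sub-block shows that

$$\operatorname{def}(f_h)\le\delta+\Delta_h. \tag{4}$$

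For the analysis, let the loop of Algorithm 1 continue past round $H$, so that the sequence $\hat f_h$ is independent of $H$. Let $e_h$ be the minimum of $\mu\{\hat f_h\ne\pi\circ f_h\}$ over permutations $\pi$ of $[K]$.

**Lemma 5.3.** *With $\alpha=3\delta+(6md+2K)/n$, we have $\mathbb E e_{h+1}\le12m\,\mathbb E e_h+\alpha$.*

*Proof.* Condition on the earlier rounds, and rename the values of $\rho_h$ so that the best $\pi$ is the identity. By Definition 4.1, $g=g_{f_h}$ belongs to $\mathcal G$.

A training label differs from $g(s,a)$ only if $\hat f_h$ and $f_h$ disagree at $T(s,a)$. By (1), this has probability at most $e_h$. If a fraction $\nu$ of the labels differ, then $\hat g$ has training error at most $\nu$, so it disagrees with $g$ on at most a fraction $2\nu$ of the sample. Lemma 5.2, applied to the events $\{g'\ne g\}$ for $g'\in\mathcal G$, gives

$$\mathbb E\Pr_{s,a}[\hat g\ne g]\le4e_h+2d/n.$$

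Let $\gamma=\mu\{P\ne\theta_h\circ f_{h+1}\}$. By (3) and a union bound over actions,

$$\mathbb E\gamma\le\delta+m(4e_h+2d/n).$$

Now condition on $\hat g$ as well, and let $\hat\gamma$ be the empirical counterpart of $\gamma$ in step (c). The range of $\theta_h$ has at most $K$ sets and covers at least a fraction $1-\hat\gamma$ of that sample. The numbered sets cover at least as much.

Let $D$ consist of the sets in the range of $\theta_h$ that receive no number. The event $\{P\in D\}$ has empirical frequency at most $\hat\gamma$. There are at most $2^K$ possible families $D$, so Lemma 5.2 gives

$$\mathbb E\,\mu\{P\in D\}\le2\gamma+2K/n.$$

Outside the events $\{P\ne\theta_h\circ f_{h+1}\}$ and $\{P\in D\}$, the value of $\hat f_{h+1}$ is an injective function of the value of $f_{h+1}$. This function extends to a permutation of $[K]$. Hence $\mathbb Ee_{h+1}\le3\,\mathbb E\gamma+2K/n$, which gives the claim. ∎

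**Theorem 5.4 (Correctness).** *Let $Q=(12m)^{100\Lambda+3}$. Suppose that the instance has noise at most $\delta\le\epsilon/Q$ and that $n\ge(d+K)Q/\epsilon$. With probability at least $4/5$, Algorithm 1 returns a partition with at most $K$ blocks and defect at most $\epsilon$. It calls Train at most $100\Lambda$ times and uses at most $200\Lambda n$ transitions.*

*Proof.* By Lemma 5.1, at most $5\Lambda(K,\epsilon/2)\le10\Lambda$ rounds have $\Delta_h>\epsilon/2$. So $\Delta_H\le\epsilon/2$ with probability at least $9/10$.

Rename blocks as in the definition of $e_H$. If $\hat f_H$ and $f_H$ agree at a state and at all its successors, they give that state the same block and signature. By (1), the remaining states have mass at most $(m+1)e_H$. Together with (4), this gives

$$\operatorname{def}(\hat f_H)\le\delta+\Delta_H+(m+1)e_H.$$

We have $e_0=0$, $H\le100\Lambda$ and $\alpha\le12m\epsilon/Q$. Lemma 5.3 therefore gives

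$$\mathbb E[(m+1)e_H]\le\alpha(12m)^{100\Lambda}\le\epsilon/576.$$

By Markov's inequality, $(m+1)e_H\le\epsilon/4$ with probability at least $9/10$. Finally, $\delta\le\epsilon/4$. ∎

Since $m\ge2$ and $\Lambda\ge1$, we have $Q=m^{O(\Lambda)}$.

## 6 Proof of Optimality

We now analyze the environments of Subsection 4.3. Throughout this section,

$$c=1/400000,\qquad \delta=\epsilon m^{-c\Lambda}.$$

The first two lemmas show that the construction is valid and that a coloring which splits every set gives a small abstraction.

**Lemma 6.1.** *The measure $\mu$ is a probability distribution and satisfies (1) in every $M_x$. The variable states at level 0 have mass at most $\delta$.*

*Proof.* Since $6/m\le1/2$, the layers other than the idle state have total mass at most $(p+2)\beta\le1$.

Register maps are permutations, and both subsequences of $u$ have the same law as $u$. The flow from any layer into another is therefore proportional to $\mu$ on the receiving layer, and it suffices to compare total masses.

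- The hubs receive $2\beta/m\le\beta$.
- Level $L-1$ receives $2\beta/m\le6\beta/m$. Each lower level receives exactly its own mass.
- An anchor layer receives $6\beta/m\le\beta/2$ from anchors, at most $2\beta/m\le\beta/6$ from hubs, and at most $\beta(6/m)^{L+1}\le\beta/4$ from variable states.
- The idle state receives nothing.

This proves (1).

We next show that $L\ge\Lambda/48000$. The definition of $p$ gives $p\ge\min\{1/(12000\epsilon),K/16\}$. If $\epsilon K\le1$, then $L\ge p\ge K/12000$ and $\Lambda\le2K$. If $\epsilon K>1$, then $p\ge1/(12000\epsilon)$ and

$$8^{k+1}>K/(p+2)\ge\beta K\ge8\epsilon K.$$

Hence $\log_2(1+\epsilon K)\le4k$, and the bound on $L$ follows in this case too.

Finally, $m\ge12$ implies $6/m\le m^{-1/4}$, and $L\ge35$ implies $m^{L/8}\ge6000$. The mass of level 0 is thus

$$6000\epsilon(6/m)^L\le\epsilon m^{-L/8}\le\delta.\qquad∎$$

**Lemma 6.2.** *If $x$ splits every set of $I$, there is a partition $f_x$ with at most $K$ blocks that has defect $0$ in $M_x$ and defect at most $\delta$ in $M_0$. In both MDPs, the lookup tables contain $g_{\rho\circ f_x}$ for every $\rho$.*

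*Proof.* Give each anchor and the idle state its own block. For each $y$, put all states $\mathrm{hub}(y,u)$ in one block. Put $\mathrm{var}(i,j,y)$ in the block of $\mathrm{anc}(j\bmod p,\tau_j^{x_i}y)$. This uses $(p+1)8^k+1\le K$ blocks.

By (2), a variable state at level $j\ge1$ has the same signature as the anchor in its block. In $M_x$, the same holds at level 0 by construction.

At $\mathrm{hub}(y,u)$, actions 1 and 2 stay in the hub's block. Actions $3,\dots,6$ reach exactly the blocks of $\mathrm{anc}(p-1,y)$ and $\mathrm{anc}(p-1,\tau_{L-1}y)$. This is immediate when $u_1=*$, and it holds when $u_1$ is a set because $x$ splits that set. So the signature does not depend on $u$.

Thus no state is violating in $M_x$. The MDP $M_0$ differs only at level 0, which has mass at most $\delta$. In both MDPs, the reward and the next block depend only on the current cell and action, which proves the last claim. ∎

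The next three lemmas prove the converse. We begin with the expansion of the registers.

**Lemma 6.3.** *Let $W\subseteq X$ have density $w$. The points of $W$ that some $\phi_a$ maps outside $W$ have density $b\ge w(1-w)/361$ in $X$.*

*Proof.* Let $w_z$ be the density of $W$ in the fiber with first component $z$. Apply Theorem 2.4 in each fiber. Only four of the five maps can leave $W$, and $(2-\sqrt3)/16>1/60$. Hence

$$b\ge\mathbb E_z[w_z(1-w_z)]/60.$$

Let $W'$ be the union of the fibers with $w_z>1/2$, and let $w'$ be its density. The symmetric difference of $W$ and $W'$ has density

$$\xi=\mathbb E_z\min\{w_z,1-w_z\}\le120b.$$

For uniform $y$, the first components of $y$ and $\phi_6y$ are independent and uniform. So $\Pr[y\in W',\ \phi_6y\notin W']=w'(1-w')$. Therefore

$$b\ge w'(1-w')-2\xi\ge w(1-w)-3\xi\ge w(1-w)-360b.\qquad∎$$

Expansion prevents violations from accumulating over the $L$ steps needed to tell two anchors apart. This is the source of the logarithmic factor in the lower bound.

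**Lemma 6.4.** *Let $f$ have defect at most $\epsilon$ in some $M_x$. For at least $3/4$ of the registers $y$, it separates $\mathrm{anc}(p-1,y)$ from $\mathrm{anc}(p-1,\tau_{L-1}y)$.*

*Proof.* In each anchor layer, at most a fraction $\epsilon/\beta=1/6000$ of the states are violating. For $0\le j<L$ and $t=j\bmod p$, let

$$W_j=\{y:\ f(\mathrm{anc}(t,y))=f(\mathrm{anc}(t,\tau_jy))\},$$

and let $w_j$ be its density. We show by induction that $w_j\le1/4$.

For each $j$, the registers $y$ for which one of these two anchors is violating have density at most $1/3000$. For every other $y\in W_j$, the two anchors have equal signatures. When $j=0$, equal signatures are impossible because the rewards differ. So $w_0\le1/3000$.

Let $j\ge1$. At an anchor, the reward identifies the action $a\in[6]$. Equal signatures therefore put the two successors under each such action in the same block. By (2), this says that $\psi_{t,a}y\in W_{j-1}$ for all $a\in[6]$.

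Since $\phi_1$ is the identity and $\mathrm{rot}$ is a permutation, Lemma 6.3 bounds the density of these $y$ by $w_{j-1}-w_{j-1}(1-w_{j-1})/361$. Using $w_{j-1}\le1/4$, we obtain

$$w_j\le\frac1{3000}+\Big(1-\frac1{722}\Big)w_{j-1}\le\frac1{3000}+\frac14-\frac1{2888}<\frac14.$$

The case $j=L-1$ is the claim. ∎

The hubs make additional blocks useless. The block of a hub must predict the blocks of two independent hubs, and this is possible only if one block dominates.

**Lemma 6.5.** *Let $f$ be any finite or countable partition with defect at most $\epsilon$ in some $M_x$. For $y\in X$, define a coloring $x^y$ by*

$$x^y_i=0\iff f(\mathrm{var}(i,L-1,y))=f(\mathrm{anc}(p-1,y)).$$

*For some $y$, the coloring $x^y$ splits more than $99/100$ of the sets of $I$.*

*Proof.* At most a fraction $1/6000$ of the hubs are violating. By Markov's inequality, for at least half of the registers $y$, the state $\mathrm{hub}(y,u)$ is violating with probability at most $\eta=1/3000$ over $u$. By Lemma 6.4, we can fix such a $y$ for which $f$ also separates $\mathrm{anc}(p-1,y)$ from $\mathrm{anc}(p-1,\tau_{L-1}y)$.

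Let $F(\ell)$ be the total probability of the $\ell$ most likely values of $f(\mathrm{hub}(y,u))$. With probability at least $F(\ell)-\eta$, the hub takes one of these values and is not violating. Its block then determines the blocks of its successors under actions 1 and 2, because their rewards identify these actions. So on this event, each of the two successors lies in a fixed collection of at most $\ell$ blocks.

Unconditionally, the two successors are independent, and each has the law of $\mathrm{hub}(y,u)$. Hence

$$F(\ell)-\eta\le F(\ell)^2\qquad\text{for all }\ell\ge1.$$

It follows that no $F(\ell)$ lies in the interval $(2\eta,1-2\eta)$.

The sequence $F(\ell)$ tends to 1 in increments of at most $F(1)$. If $F(1)\le2\eta$, its first value above $2\eta$ would be at most $4\eta$, which lies in the excluded interval. Thus $F(1)\ge1-2\eta$. Consequently, the hub's signature equals one fixed set with probability at least $1-3\eta$. Let $U$ be the collection of blocks paired with reward 3 in that set.

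The event $u_1=*$ has probability $1/2$, so some hub with $u_1=*$ has this signature. Hence $U$ consists of the two distinct blocks of $\mathrm{anc}(p-1,y)$ and $\mathrm{anc}(p-1,\tau_{L-1}y)$.

Conditioned on $u_1\ne*$, the signature occurs with probability at least $1-6\eta$. So for at least this fraction of the sets of $I$, the blocks of the four corresponding variable states form exactly $U$. The coloring $x^y$ splits each of these sets. ∎

We can now prove the lower bound.

**Theorem 6.6 (Optimality).** *Fix $m\ge12$, $K\ge300$ and a rational $0<\epsilon\le10^{-6}$, and let $\delta=\epsilon m^{-c\Lambda}$. Consider deterministic MDPs with $m$ actions, 13 reward values and a distribution satisfying (1), described in full as in Subsection 4.3.*

1. *It is NP-hard to distinguish those that have a partition with at most $K$ blocks and defect at most $\delta$ from those in which every finite or countable partition has defect greater than $\epsilon$.*
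2. *Unless NP = RP, no randomized polynomial-time algorithm succeeds with probability $2/3$ on all such instances with noise at most $\delta$. This holds even if $\mathcal G$ consists of lookup tables, the algorithm receives the full description, and its output may have any number of blocks.*

*Proof.* Map an instance $I$ of Theorem 2.3 to $M_0$, which can be written down in polynomial time. If some coloring splits every set, Lemma 6.2 gives a partition with at most $K$ blocks and defect at most $\delta$. If no coloring splits more than $9/10$ of the sets, Lemma 6.5 rules out every partition with defect at most $\epsilon$. This proves part 1.

For part 2, run the algorithm on $M_0$, enforcing the time bounds on it and on its output. Compute the $|X|\le K$ colorings $x^y$, and accept if one of them splits more than $9/10$ of the sets. This never accepts a negative instance. By Lemmas 6.2 and 6.5, it accepts a positive instance with probability at least $2/3$. ∎

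The same construction applies when the homomorphism is exact and all errors come from limited data.

**Corollary 6.7.** *Fix $m\ge12$ and a rational $0<\epsilon\le10^{-6}$, and let $K$ grow. Consider learning from independent transitions on instances with noise $0$, at most 13 reward values and $d\le K^3$, where training and evaluating classifiers take polynomial time. Require success with probability $2/3$.*

1. *With unlimited computation, $O(K^3)$ transitions suffice.*
2. *In time polynomial in $K$, $K^{O(\log m/\epsilon)}$ transitions suffice.*
3. *Unless NP = RP, no learner running in time polynomial in $K$ succeeds on all these instances with at most $m^{c\Lambda}/(6\epsilon)=K^{\Omega(\log m/\epsilon)}$ transitions.*

*The constants in the exponents are absolute.*

*Proof.* Part 2 follows from Theorem 5.4.

For part 1, let a hypothesis consist of $g\in\mathcal G$ and sets $N(1),\dots,N(K)$, each containing at most $m$ (reward, block) pairs. Define $f(s)$ as the first index with $N(f(s))=\{g(s,a):a\in A\}$, or as 1 if there is none. Call a transition $(s,a,r,s')$ *consistent* if such an index exists and $g(s,a)=(r,f(s'))$. The defect of $f$ is at most $m$ times the probability of inconsistency.

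The refinement in Section 5 has stabilized by round $K$, so $\rho_K$ and $\rho_{K+1}$ induce the same partition. By (3) and (1), the classifier $g_{f_K}$ and the values of $\theta_K$ then form a hypothesis that is consistent almost surely. The logarithm of the number of hypotheses is $d+O(mK\log K)$. By a union bound, with probability $2/3$, every hypothesis consistent with $O((m/\epsilon)(d+mK\log K))$ transitions has defect at most $\epsilon$.

For part 3, take an instance $I$ and choose $K$ equal to its size, increased to a sufficiently large constant if necessary. There are $O(K^2\log K)$ cells, so $d=O(K^2\log^2K)\le K^3$. Run the learner on transitions from $M_0$, and test the colorings $x^y$ as in Theorem 6.6. A negative instance is never accepted.

Suppose that $x$ splits every set. Then $M_x$ has noise 0 by Lemma 6.2. Transitions from $M_0$ and $M_x$ can be coupled to agree unless they start at level 0. With at most $1/(6\delta)$ transitions, this happens with probability at most $1/6$. So with probability at least $1/2$, up to negligible rounding error, the output has defect at most $\epsilon$ in $M_x$. In that case the test accepts, by Lemma 6.5. ∎

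## 7 Discussion

The exponential growth reported in [4] cannot, in general, be removed by better thresholds or a different efficient algorithm. In our hard environments, training is a plurality vote and the whole MDP may be known. The difficulty lies in choosing blocks for a very small set of states, because these choices determine the signatures of a much larger set.

For exact partition iteration, the failure needs no complexity assumption. In $M_0$, the state $\mathrm{var}(i,j,y)$ behaves exactly like $\mathrm{anc}(j\bmod p,y)$, so exact refinement never separates them. Every coloring $x^y$ is then constant. By Lemma 6.5, the defect exceeds $\epsilon$ after any number of rounds.

The results have several limits. The constants in the two exponents are far apart, so the bounds describe scaling and do not predict performance on small tasks. The lower bound concerns the accuracy of an abstraction and does not imply that control is hard. It uses terminating episodes and a continuous state space. The continuous state space is necessary for a bound with no limit on the number of blocks, since the singleton partition of a countable MDP is exact. Finally, the hubs rely on the freedom to rename actions, and we do not know whether the same bound holds for bisimulation with fixed action labels.

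## 8 Conclusion

For deterministic MDPs in the stated setting and parameter range, and assuming NP ≠ RP, the noise tolerance of polynomial-time abstraction is $\epsilon\,m^{-\Theta(\log(1+\epsilon K)/\epsilon)}$. Partition iteration reaches this tolerance when its blocks are capped and it is stopped early. Full knowledge of the MDP and an unlimited number of abstract states can improve the exponent by at most a constant factor.
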